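# Beating 1 − 1/e for Maximum Budget Allocation under a Fixed Number of Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack maximum budget allocation (MBA) problem, an item may be shared by any set of agents whose lengths fit its capacity, and each agent pays the sum of its bids up to a budget. We study this problem with any fixed number $d$ of capacity constraints per item. Independent rounding of the configuration LP collects a $1-1/e$ fraction of the LP value, and we ask how much more can be obtained. We give a randomized polynomial algorithm with expected approximation ratio $1-1/e+\alpha(d)$, where $\alpha(d)>0$ for every $d\ge1$ and $\alpha(d)=d^{-1/2-o(1)}$. It allows arbitrary bids and violates no capacity. Conversely, there is a constant $C$ such that, for $d\geq 2$, the ratio $1-1/e+C\sqrt{(\ln d)/d}$ is unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same two bounds hold unconditionally for the integrality gap of the configuration LP. All results also apply to the $d$-dimensional generalized assignment problem.

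**Keywords:** Combinatorial optimization, budget allocation problem, generalized assignment problem, configuration LP, hardness of approximation

## 1. Introduction

In the *maximum budget allocation (MBA) problem*, a seller distributes items among agents. Each agent is charged its bids for the items it receives, but never more than its budget, and the seller maximizes the revenue. In the *knapsack MBA problem* of Sumita et al. [15], agents also have lengths, and an item can be shared by any set of agents whose total length is within its capacity. For example, the agents may be video advertisers and the items commercial breaks. An item may have several limited resources, so we let lengths and capacities be vectors of a fixed dimension $d$.

The following guarantees are available for $d=1$. Here $r$ is the largest ratio of a bid to the bidder's budget.

- Sumita et al. [15] gave an online algorithm whose ratio tends to $1-1/e$ as $r\to0$ and vanishes at $r=1$.
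- Fukunaga [8] gave a pseudo-polynomial $\frac13(1-r/4)$-approximation algorithm, and a polynomial $(1-r)$-approximation algorithm that may double the capacities. His paper closes by asking for the integrality gap of the configuration LP.
- The method of Fleischer et al. [6], which rounds the configuration LP independently at each item, adapts directly and gives a ratio arbitrarily close to $1-1/e$. It works for every fixed $d$.

Thus $1-1/e$ is the benchmark. It cannot be beaten for general packing constraints, under a standard complexity assumption [6]. It can be beaten if each item goes to a single agent [2, 14], or if $d=1$ and each agent pays for a single item [5]. This leaves two questions. Can it be beaten when both budgets and capacities are present? If so, how does the attainable advantage depend on the number of capacity constraints?

We answer the first question, and answer the second up to a factor $d^{o(1)}$. Below, $C$ denotes an absolute constant.

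- **Algorithm (Theorem 3.1).** For every fixed $d\ge1$ and arbitrary bids, a randomized polynomial algorithm finds a feasible allocation whose expected revenue is at least $1-1/e+\alpha(d)$ times the value of the configuration LP, where
$$\alpha(d)\ \ge\ d^{-1/2}\exp\bigl(-C(\ln\ln 3d)^2\bigr).$$
- **Hardness and integrality gap (Theorem 4.1).** For every fixed $d\ge2$, no randomized polynomial algorithm has ratio $1-1/e+C\sqrt{(\ln d)/d}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same quantity bounds the integrality gap from above.

Hence the integrality gap is $1-1/e+d^{-1/2+o(1)}$, and so is the best polynomial-time ratio if $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Both theorems also hold for the generalized assignment problem (GAP) with $d$-dimensional capacities. To our knowledge, no ratio above $1-1/e$ was known for the knapsack MBA problem with arbitrary bids, or for GAP in any dimension $d\ge2$. We do not optimize constants, and our value of $\alpha(1)$ is very small.

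The algorithm distinguishes two situations. If most of the LP value comes from bids that are worth less than a small multiple of $1/d$ of their configuration, then rounding an extreme point already beats $1-1/e$. Otherwise, a constant fraction of the value is carried by $O(d)$ agents per configuration. We then round some items first, and bias the others toward configurations whose agents remain unserved.

A sum of $O(d)$ independent terms has relative fluctuations of order $d^{-1/2}$, which suggests the exponent. However, the agents can be highly correlated, and many items may move toward the same agents at once. Our main tool is a bias built from tuples of sampled configurations, normalized by the square root of the number of agents common to the tuple. The normalization bounds the loss from simultaneous moves. A pigeonhole argument shows that, for some tuple length $O(\log\log d)$, it also preserves the gain.

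Section 2 defines the problems and reviews related work. Section 3 presents the algorithm, and Section 4 proves the negative results. Section 5 concludes.

## 2. Preliminaries

### 2.1. Problem definition

Write $[t]=\{1,\dots,t\}$. Let $N$ be the set of agents and $M$ the set of items. Item $j$ has capacity $L_j\in\mathbb R_+^d$. Agent $i$ has a bid $b_{ij}\ge0$ and a length $l_{ij}\in\mathbb R_+^d$ for item $j$. A set $S\subseteq N$ *fits* $j$ if $\sum_{i\in S}l_{ij}\le L_j$ in every coordinate. An *allocation* chooses a fitting set $S_j$ for each item. The goal is to maximize the total payment, whose optimum is denoted by OPT. We consider two payment rules.

- In the *$d$-knapsack MBA problem*, agent $i$ has a budget $B_i>0$ and pays $\min\{B_i,\sum_{j:i\in S_j}b_{ij}\}$. Truncating bids changes no payment, so we assume $b_{ij}\le B_i$.
- In *$d$-GAP*, agent $i$ pays its highest bid among the items it receives. This is equivalent to assigning each agent to at most one item.

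The problem in [8, 15] is the first one with $d=1$ and with $l_{ij}$ independent of $j$. Our algorithm allows lengths to depend on the item, while our negative results do not need this freedom.

We describe both rules by *accounts*. An account $u$ belongs to an agent $i(u)$, and has a weight $W_u>0$ and coefficients $\beta_{uj}\in[0,1]$.

- In the MBA problem, agent $i$ has one account, with $W_u=B_i$ and $\beta_{uj}=b_{ij}/B_i$.
- In GAP, let $p_1<p_2<\cdots$ be the distinct positive bids of agent $i$, and let $p_0=0$. For each $p_t$ the agent has an account of weight $p_t-p_{t-1}$, with $\beta_{uj}=1$ if $b_{ij}\ge p_t$ and $\beta_{uj}=0$ otherwise.

In both cases $b_{ij}=\sum_{u:i(u)=i}W_u\beta_{uj}$, and the revenue equals
$$\sum_u W_u\min\Bigl\{1,\sum_{j:\,i(u)\in S_j}\beta_{uj}\Bigr\}.$$

### 2.2. Related problems

The ordinary MBA problem has a $3/4$-approximation algorithm [2, 14], slightly improved by Kalaitzis [9]. For 1-GAP, Feige and Vondrák [5] obtained $1-1/e+c$ for a small constant $c>0$. This is the closest predecessor of Theorem 3.1. Under the Unique Games Conjecture, 1-GAP cannot be approximated beyond $129/145$ [17].

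Cohen, Kulik and Shachnai [3] obtained a ratio of about $0.653$ for the special case of 2-GAP in which all items are identical. On that case their bound is numerically better than ours.

Our two-phase rounding is inspired by Barak et al. [1]. They beat a random assignment by $\Omega(1/\sqrt D)$ on constraint satisfaction instances of degree $D$ that are triangle-free or consist of odd XOR constraints. From them we take the plan of fixing some variables randomly, letting the others respond, and using decoupling and hypercontractivity. Our instances have neither of these structures, and one payment may depend on arbitrarily many items.

Section 4 builds on Feige's coverage construction [4], the reduction from coverage to allocation of Khot et al. [10], and Trevisan's random degree reduction [16].

### 2.3. Configuration LP

A *configuration* of item $j$ is a pair $c=(j,S)$ such that $S$ fits $j$. Put $a_u(c)=\beta_{uj}$ if $i(u)\in S$, and $a_u(c)=0$ otherwise. The value of $c$ is
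$$w(c)=\sum_{i\in S}b_{ij}=\sum_uW_ua_u(c).$$
The configuration LP is
$$
\begin{array}{lll}
\text{maximize}&\sum_c w(c)z_c\\
\text{subject to}&\sum_c a_u(c)z_c\le1&\text{for every account }u,\\
&\sum_{c\text{ of item }j}z_c=1&\text{for every }j\in M,\\
&z\ge0.
\end{array}\tag{2.1}
$$
Let LP denote its optimal value. The *integrality gap* is the infimum of $\mathrm{OPT}/\mathrm{LP}$ over all instances.

We have $\mathrm{LP}\ge\mathrm{OPT}$. For GAP, keep each agent only at its best item in an optimal allocation. For the MBA problem, keep an agent whose allocated bids sum to $P>B_i$ with probability $B_i/P$. Either operation gives a feasible $z$ of value OPT.

**Lemma 2.1** (following [6]). *For fixed $d$ and $\eta>0$, a feasible solution of (2.1) with value at least $(1-\eta)\mathrm{LP}$ and polynomial support can be computed in polynomial time.*

*Proof.* Since the empty set fits, the equalities can be relaxed to inequalities. The dual minimizes $\sum_up_u+\sum_jv_j$ over $p,v\ge0$, subject to $v_j\ge\sum_u(W_u-p_u)a_u(c)$ for every configuration $c$ of $j$. Separation is a $d$-dimensional knapsack problem, which has a polynomial $(1-\eta/2)$-approximation algorithm [7].

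A point accepted by this approximate separation becomes feasible when $v$ is divided by $1-\eta/2$. Thus, for any target $t<(1-\eta/2)\mathrm{LP}$, the ellipsoid method finds polynomially many constraints that exclude every dual solution of value at most $t$. The corresponding columns support a primal solution of value at least $t$. Binary search on $t$ completes the proof. □

## 3. Polynomial $(1-1/e+\alpha(d))$-Approximation Algorithm

Fix a feasible solution $z$ of (2.1) with value $V>0$. Let $\Omega_j$ be its support at item $j$, and let $\Omega=\bigcup_j\Omega_j$. We regard $z$ as a measure and write $\int_Tg=\sum_{c\in T}z_cg(c)$. Integrals over tuples use the product measure. For a function $g$ on $\Omega$, define its item average by $\bar g(c)=\int_{\Omega_j}g$ for $c\in\Omega_j$. For each account, put
$$y_{uj}=\int_{\Omega_j}a_u,\qquad \ell_u=\sum_jy_{uj}\le1,\qquad q_u=\sum_jy_{uj}^2 .$$
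Then $V=\sum_uW_u\ell_u$. We ignore accounts with $\ell_u=0$.

Let $k=k_0d$, where $k_0\ge10^7$ is a sufficiently large absolute constant. Set
$$
h=\lceil\log_2\log_2(4k)\rceil,\quad \Lambda=(\ln k)^{2h},\quad
\gamma=\frac1{\Lambda\sqrt k},\quad \varepsilon=\frac1{\Lambda^3\sqrt k},\quad
\delta=\frac1{400},\quad \xi=\frac{4\varepsilon}{\delta^2}.
$$
Asymptotic notation in this section refers to $k\to\infty$, uniformly over instances. Since $\ln\Lambda=\Theta(h^2)$, we have $\Lambda=k^{o(1)}$ and $\exp(O(h\log h))=\Lambda^{o(1)}$.

### 3.1. Independent rounding

*Independent rounding* draws one configuration $c_j\in\Omega_j$ according to $z$, independently for each item. Let $\sigma_u$ be the fraction of $\ell_u$ contributed by items with $\beta_{uj}<1/2$.

**Lemma 3.1.** *The expected revenue of independent rounding exceeds $(1-1/e)V$ by at least each of*
$$\frac17\sum_uW_uq_u,\qquad \frac17\sum_{u:\,\ell_u\le1/2}W_u\ell_u,\qquad \frac1{11}\sum_uW_u\ell_u\sigma_u^2 .$$

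*Proof.* Fix an account and omit its subscript. Since
$$\min\Bigl\{1,\sum_ja(c_j)\Bigr\}\ge1-\prod_j(1-a(c_j)),\tag{3.1}$$
its expected payment per unit weight is at least $1-\prod_j(1-y_j)\ge1-e^{-\ell-q/2}$. As $\ell,q\le1$, this is at least
$$(1-1/e)\ell+e^{-1}(1-e^{-1/2})q\ \ge\ (1-1/e)\ell+q/7.$$
If $\ell\le1/2$, it is also at least $2(1-e^{-1/2})\ell\ge(1-1/e+1/7)\ell$. These inequalities give the first two bounds.

For the third, replace $a(c_j)$ by $\frac12\,\mathrm{Poisson}(2y_j)$ when $\beta_j<1/2$, and by $\mathrm{Poisson}(y_j)$ otherwise. Each replacement is larger in the convex order, so the expectation of the concave function $\min\{1,\cdot\}$ does not increase. After all replacements, the expectation is
$$g(\ell)=1-e^{-(1+\sigma)\ell}(1+\sigma\ell).$$
Because $\sigma\le1$, the function $g$ is concave, and so $g(\ell)\ge\ell g(1)$. Finally,
$$g(1)-(1-1/e)=\frac{\sigma^2}{e}\int_0^1te^{-\sigma t}\,dt\ \ge\ \frac{1-2/e}{e}\,\sigma^2\ \ge\ \frac{\sigma^2}{11}.\qquad\square$$

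### 3.2. Rounding light pairs

Consider a pair $(i,c)$ with $c=(j,S)\in\Omega$ and $i\in S$. Its *value* is $z_cb_{ij}$, so the values of all pairs sum to $V$. We call the pair *heavy* if
$$b_{ij}>\frac{w(c)+\bar w(c)}{k},$$
and *light* otherwise. A configuration belongs to fewer than $k$ heavy pairs.

For light pairs we use an extreme point argument in the style of [2, 8, 11]. A *fractional allocation* is a vector $x\in[0,1]^{N\times M}$ that satisfies $\sum_il_{ij}x_{ij}\le L_j$ for each item, together with one constraint per agent. That constraint is $\sum_jb_{ij}x_{ij}\le B_i$ for the MBA problem and $\sum_jx_{ij}\le1$ for GAP.

**Lemma 3.2.** *Let $x$ be a fractional allocation, and let $\mu_j\ge0$ satisfy $b_{ij}\le\mu_j$ whenever $x_{ij}>0$. In polynomial time we can find an allocation with revenue at least*
$$\frac34\sum_{i,j}b_{ij}x_{ij}-2d\sum_j\mu_j .$$

*Proof.* Among fractional allocations supported within the support of $x$, take an extreme point that maximizes $\sum b_{ij}x_{ij}$. In the matrix of item and agent constraints, the columns of its fractional variables are linearly independent. A nonzero term of a nonzero maximal minor therefore matches these variables to distinct constraints in which they occur.

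Set to zero the variables matched to item constraints. This loses at most $d\sum_j\mu_j$ and leaves each agent with at most one fractional variable.

Keep all variables equal to one, and let $P_i$ be the sum of the corresponding bids of agent $i$. If $x_{ij}$ is still fractional, let $g_{ij}\le b_{ij}$ be the extra payment obtained by also giving $j$ to $i$. In GAP we have $P_i=0$ and $g_{ij}=b_{ij}$. In the MBA problem, $g_{ij}=\min\{b_{ij},B_i-P_i\}\ge b_{ij}(1-P_i/B_i)$, and hence
$$x_{ij}(b_{ij}-g_{ij})\le\frac{P_i\,x_{ij}b_{ij}}{B_i}\le\frac{(P_i+x_{ij}b_{ij})^2}{4B_i}\le\frac{P_i+x_{ij}b_{ij}}4 .$$
Thus replacing $b_{ij}$ by $g_{ij}$ on the fractional variables retains at least $3/4$ of the value.

Now, separately for each item, maximize $\sum_ig_{ij}x_{ij}$ over these variables, subject to the residual capacity and $0\le x_{ij}\le1$. An optimal extreme point has at most $d$ fractional coordinates. Dropping them loses at most another $d\mu_j$. □

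**Lemma 3.3.** *If the light pairs have total value at least $0.9V$, then an allocation with expected revenue at least $0.66V$ can be found in polynomial time.*

*Proof.* For each item, draw $t=10^4$ configurations independently according to $z$. Let $x_{ij}$ be the fraction of the draws of item $j$ that form a light pair with $i$. Then $x$ satisfies all capacity constraints.

Let $Y_u=\sum_j\beta_{uj}x_{i(u)j}$. We have $\mathbb EY_u\le1$ and $\operatorname{Var}Y_u\le\mathbb EY_u/t$. Moreover, $\sum_uW_u\mathbb EY_u$ is the value of the light pairs. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E(Y_u-1)^+\le\sqrt{\operatorname{Var}Y_u\cdot\Pr[Y_u>1]}\le\mathbb EY_u/\sqrt t .$$

Decrease $x$ to a fractional allocation of value $\sum_uW_u\min\{1,Y_u\}$. For the MBA problem this is done by scaling each agent's variables. For GAP, each agent keeps at most one unit of mass, taken in decreasing order of bids. The expected value of the result is at least $0.99\cdot0.9V$.

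In Lemma 3.2 we may take $k\mu_j$ to be the total value of the $t$ draws of item $j$ plus $\int_{\Omega_j}w$. Then $\mathbb E\sum_j\mu_j=(t+1)V/k$. The expected revenue is at least
$$\Bigl(\tfrac34\cdot0.99\cdot0.9-\frac{2d(t+1)}k\Bigr)V\ge0.66V.\qquad\square$$

### 3.3. Structure of the remaining case

Call $z$ *critical* if the light pairs have value less than $0.9V$ and all three quantities in Lemma 3.1 are at most $\varepsilon V/7$. Write $W(X)=\sum_{u\in X}W_u$.

**Lemma 3.4.** *If $z$ is critical, we can compute a set $U$ of accounts, a set $I$ of agents, and, for each $i\in I$, a set $T_i\subseteq\Omega$ and a set $U_i\subseteq U$ of accounts of $i$, such that:*

(i) *$y_{uj}\le1/2$ for all $u\in U$ and $j\in M$, and $\sum_{u\in U}W_u\ell_u\ge(1-4\varepsilon)V$;*

(ii) *if $c\in T_i$ and $u\in U_i$, then $(i,c)$ is heavy and $a_u(c)\ge1/2$;*

(iii) *$\delta\le z(T_i)\le2$, and $z(T_i\cap\Omega_j)\le\xi$ for all $j\in M$;*

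(iv) *$\sum_{i\in I}W(U_i)\ge\delta V$.*

*Proof.* Criticality, the Cauchy–Schwarz inequality and the smallness of $\varepsilon$ give
$$\sum_uW_uq_u\le\varepsilon V,\qquad\sum_{u:\,\ell_u\le1/2}W_u\ell_u\le0.01V,\qquad\sum_uW_u\ell_u\sigma_u\le0.05V.$$
By the first inequality, $U=\{u:q_u\le1/4\}$ satisfies (i).

Let $Z_u$ be the set of $c\in\Omega$ such that $(i(u),c)$ is heavy and $a_u(c)\ge1/2$. Then $z(Z_u)\le2\ell_u\le2$. The heavy pairs have value greater than $0.1V$, so the third inequality implies
$$\sum_uW_u\,z(Z_u)\ge0.05V.$$
Call $u$ *good* if $z(Z_u)\ge2\delta$ and $q_u\le\varepsilon/\delta$. We bound the contribution of the other accounts to this sum.

- Accounts with $\ell_u\le1/2$ contribute at most $0.02V$.
- Accounts with $\ell_u>1/2$ have total weight at most $2V$. Those among them with $z(Z_u)<2\delta$ contribute at most $0.01V$.
- Accounts with $q_u>\varepsilon/\delta$ have total weight at most $\delta V$, and contribute at most $0.005V$.

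Hence the good accounts contribute at least $0.015V$, and their weight is at least $\delta V$. They belong to $U$ because $\varepsilon/\delta\le1/4$. Let $U_i$ be the set of good accounts of agent $i$, and let $I=\{i:U_i\ne\emptyset\}$. This gives (iv).

The sets $Z_u$ with $u\in U_i$ are nested, by the definition of accounts. Take the smallest one. It satisfies $\sum_jz(Z_u\cap\Omega_j)^2\le4q_u\le4\varepsilon/\delta$. Delete from it every part $Z_u\cap\Omega_j$ of measure greater than $\xi$, and call the remainder $T_i$. The deleted measure is at most $4\varepsilon/(\delta\xi)=\delta$. This proves (ii) and (iii). □

In Section 3.4, $z$ is critical, $i$ ranges over $I$, and $u$ ranges over $U$. Define
$$Q_{iu}=\int_{T_i}a_u,\qquad R_{iu}=\int_{T_i}(a_u+\bar a_u),\qquad D_s=\sum_{i,u}W_uR_{iu}^{\,s}.$$
Property (iii) gives $\int_{T_i}\bar a_u\le\xi\ell_u$. By (ii), $\sum_i\int_{T_i}(w+\bar w)$ is at most $k$ times the value of the heavy pairs. Consequently,
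$$Q_{iu}\le R_{iu}\le\min\{2,\,Q_{iu}+\xi\},\qquad D_1\le kV,\qquad D_s\le2^sD_2\quad(s\ge2).\tag{3.2}$$

### 3.4. Two-phase rounding

For a nonempty tuple $\tau$ of configurations, let $n(\tau)$ be the number of agents $i$ such that $T_i$ contains every entry of $\tau$. By (ii), $n(\tau)\le k$. For $s\in[h]$, $c\in\Omega$ and $\tau\in\Omega^s$, define
$$K_1(c,\tau)=\frac{n(c,\tau)}{\sqrt k},\qquad K_s(c,\tau)=\frac{n(c,\tau)}{\sqrt{n(\tau)}}\quad(s\ge2),$$
where $0/0=0$. Put $\kappa_1=k^{-1/2}$, and $\kappa_s=1$ for $s\ge2$. Since $n(c,\tau)\le n(\tau)\le k$, for every $s$ we have
$$K_s(c,\tau)\le\frac{n(c,\tau)}{\sqrt{n(\tau)}},\qquad K_s(c,\tau)^2\le n(c,\tau),\qquad K_s(c,\tau)\le\kappa_s\,n(c,\tau).\tag{3.3}$$

**Algorithm 1: Two-phase rounding of order $s$**

1. Put each item independently into a uniformly random one of the groups $M_0,\dots,M_s$. Let $\Omega^t=\bigcup_{j\in M_t}\Omega_j$.
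2. For each $j\notin M_0$, independently draw $c_j\in\Omega_j$ according to $z$. For $c\in\Omega_j$, put $\zeta(c)=z_c-\mathbf 1[c=c_j]$.
3. For each $c\in\Omega^0$, compute
$$H(c)=\sum_{\tau\in\Omega^1\times\cdots\times\Omega^s}K_s(c,\tau)\prod_{t=1}^s\zeta(\tau_t).$$
Let $G(c)$ be the point of $[-1/2,1/2]$ nearest to $\gamma H(c)$.
4. For each $j\in M_0$, independently draw $c_j\in\Omega_j$, choosing $c$ with probability $z_c\,(1+G(c)-\bar G(c))$.
5. Output the configurations $c_j$, $j\in M$.

The probabilities in Step 4 are nonnegative and sum to one. Each item receives one configuration, so the output is feasible. We first show that the truncation in Step 3 is negligible. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Lemma 3.5.** *For every fixed partition and every $c\in\Omega^0$, we have $\|\gamma H(c)-G(c)\|_2\le k^{-2}$.*

*Proof.* Let $p=2\lceil2\ln k\rceil$. Take independent copies $c'_j$ of the draws in Step 2, and independent uniform signs $\rho_j$. The variable $H(c)$ is a conditional expectation of the same sum with $\zeta(\cdot)$ replaced by $\mathbf 1[\,\cdot=c'_j]-\mathbf 1[\,\cdot=c_j]$ on each $\Omega_j$. Multiplying these differences by $\rho_j$ does not change their joint distribution. Apply Jensen's inequality, and then expand into $2^s$ terms by choosing the primed or unprimed draws in each group. This gives
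$$\|H(c)\|_p\le2^s\,\Bigl\|\sum_{j_1\in M_1,\dots,j_s\in M_s}\rho_{j_1}\cdots\rho_{j_s}K_s(c,c_{j_1},\dots,c_{j_s})\Bigr\|_p .$$

The Bonami inequality [12, Theorem 9.21] states that a polynomial $f$ of degree $s$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{s/2}\|f\|_2$. We apply it with the draws fixed. By (3.3), the sum of the squared coefficients is at most
$$Y=\sum_{i:\,c\in T_i}\ \prod_{t=1}^sY_{it},\qquad\text{where } Y_{it}=|\{j\in M_t:c_j\in T_i\}|.$$

Each $Y_{it}$ is a sum of independent indicators with total mean at most $2$. Expand its $m$-th power and group the terms by which indices coincide. There are at most $m^m$ patterns, and each contributes at most $2^m$ in expectation. Taking $m=p/2$ gives $\|Y_{it}\|_{p/2}\le p$. Different groups are independent, so $\|Y\|_{p/2}\le kp^s$. It follows that
$$\|H(c)\|_p\le2^sp^{s/2}\,\|Y\|_{p/2}^{1/2}\le(2p)^s\sqrt k .$$

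Hence $\|2\gamma H(c)\|_p\le2(2p)^h/\Lambda\le1/e$. Since $(\gamma H(c)-G(c))^2\le(2\gamma H(c))^p$ pointwise, the expectation of the left side is at most $e^{-p}\le k^{-4}$. □

The gain of the algorithm is measured by
$$P_s=\sum_uW_u\int_{\Omega^{s+1}}K_s(\tau_0,\dots,\tau_s)\prod_{t=0}^sa_u(\tau_t).$$

**Lemma 3.6.** *The expected revenue of Algorithm 1 is at least $(1-1/e-5\varepsilon)V+\Gamma_s$, where*
$$\Gamma_s=\frac{\gamma}{(s+1)^{s+1}}\Bigl(\frac{P_s}4-(s+1)^2\kappa_s\,\xi D_s\Bigr)-2^{s+1}\gamma^2D_2 .$$

*Proof.* First fix the partition. For an account $u$, put
$$\ell_u^0=\int_{\Omega^0}a_u,\qquad A_u=\prod_{j\notin M_0}(1-a_u(c_j)),\qquad \Delta_u=\int_{\Omega^0}a_u(G-\bar G)=\int_{\Omega^0}(a_u-\bar a_u)G .$$
Then $|\Delta_u|\le1$. Given Step 2, the expectation of $\prod_{j\in M_0}(1-a_u(c_j))$ is at most
$$e^{-\ell^0_u-\Delta_u}\le e^{-\ell_u^0}(1-\Delta_u+\Delta_u^2).$$
Also $0\le A_u\le1$ and $\mathbb EA_u\le e^{-(\ell_u-\ell^0_u)}$. By (3.1), the expected payment of $u$ per unit weight is therefore at least
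$$1-e^{-\ell_u}+e^{-\ell_u^0}\,\mathbb E[A_u\Delta_u]-\mathbb E\Delta_u^2 .$$

Let $X_u=\int_{\Omega^0}(a_u-\bar a_u)H$. Lemma 3.5 gives $\|\Delta_u-\gamma X_u\|_2\le2\ell_uk^{-2}$. Sum over accounts, using (i) and $2k^{-2}+8k^{-4}\le\varepsilon$. The expected revenue is at least
$$(1-1/e-5\varepsilon)V+\gamma\sum_uW_ue^{-\ell_u^0}\,\mathbb E[A_uX_u]-2\gamma^2\sum_uW_u\,\mathbb EX_u^2 .\tag{3.4}$$

*The quadratic term.* Write $X_u=\sum_\tau\varphi(\tau)\prod_t\zeta(\tau_t)$, where $\varphi(\tau)=\int_{\Omega^0}(a_u-\bar a_u)K_s(\cdot,\tau)$. In each group, $\zeta$ has mean zero, and its covariance matrix is at most $\operatorname{diag}(z)$ in the positive semidefinite order. The groups are independent, so taking tensor products gives $\mathbb EX_u^2\le\int\varphi^2$.

By (3.3) and the Cauchy–Schwarz inequality,
$$\varphi(\tau)^2\le\frac1{n(\tau)}\Bigl(\sum_{i:\,\tau\in T_i^s}R_{iu}\Bigr)^2\le\sum_{i:\,\tau\in T_i^s}R_{iu}^2 .$$
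Since $z(T_i)\le2$, we obtain
$$\sum_uW_u\,\mathbb EX_u^2\le2^sD_2.\tag{3.5}$$

*The linear term.* For $j\notin M_0$ and $c\in\Omega_j$, we have
$$\mathbb E[(1-a_u(c_j))\zeta(c)]=z_c\,(a_u(c)-\bar a_u(c)).$$
Independence then gives
$$e^{-\ell^0_u}\,\mathbb E[A_uX_u]=\int_{\Omega^0\times\cdots\times\Omega^s}K_s\,\pi_u\prod_{t=0}^s(a_u-\bar a_u)(\tau_t).$$
Here $\pi_u$ is $e^{-\ell_u^0}$ times the product of $1-y_{uj}$ over all $j\notin M_0$ other than the items of $\tau_1,\dots,\tau_s$. Because $1-y\ge4^{-y}$ on $[0,1/2]$, property (i) implies $1/4\le\pi_u\le1$. Expanding the product, and suppressing the arguments $\tau_t$, we get
$$\pi_u\prod_t(a_u-\bar a_u)\ \ge\ \frac14\prod_ta_u-\Bigl[\prod_t(a_u+\bar a_u)-\prod_ta_u\Bigr].\tag{3.6}$$

The right side does not depend on the partition, over which we now average. A tuple from $s+1$ distinct items lies in $\Omega^0\times\cdots\times\Omega^s$ with probability $(s+1)^{-(s+1)}$. A tuple with a repeated item never does. It remains to integrate $K_s$ times the right side of (3.6) over tuples from distinct items.

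By (iii), $\sum_j\bigl(\int_{T_i\cap\Omega_j}a_u\bigr)^2\le\xi Q_{iu}$. Together with (3.3), this shows that tuples with a repeated item contribute at most
$$\kappa_s\binom{s+1}2\,\xi\sum_iQ_{iu}^s$$
to $\int K_s\prod_ta_u$. The bracket in (3.6) is nonnegative, and its integral against $K_s$ over all tuples is at most
$$\kappa_s\sum_i\bigl(R_{iu}^{s+1}-Q_{iu}^{s+1}\bigr)\le\kappa_s(s+1)\,\xi\sum_iR_{iu}^s .$$
Hence the average of $\sum_uW_ue^{-\ell_u^0}\mathbb E[A_uX_u]$ is at least
$$(s+1)^{-(s+1)}\bigl(P_s/4-(s+1)^2\kappa_s\,\xi D_s\bigr).$$
Substituting this and (3.5) into (3.4) proves the lemma. □

The quantity $D_2$ measures how much the configurations overlap. If it is large, order one gives a gain. If it is small, the error terms are small and a higher order succeeds.

**Lemma 3.7.** *There is an $s\in[h]$ with $\Gamma_s\ge6\varepsilon V$.*

*Proof.* Since $\gamma=\Lambda^2\varepsilon$, it suffices to find $s$ with $\Gamma_s\ge\Lambda^{-o(1)}\gamma V$. Recall that $\gamma\sqrt k=\Lambda^{-1}$ and $\xi\sqrt k=O(\Lambda^{-3})$.

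*Case 1: $D_2\ge\sqrt k\,V$.* By (3.2),
$$P_1=\frac1{\sqrt k}\sum_{i,u}W_uQ_{iu}^2\ge\frac{D_2-2\xi D_1}{\sqrt k},\qquad D_1\le kV\le\sqrt k\,D_2 .$$
Therefore
$$\Gamma_1\ge\frac{\gamma D_2}{\sqrt k}\Bigl(\frac1{16}-2\xi\sqrt k-\frac4\Lambda\Bigr)\ge\frac{\gamma V}{20}.$$

*Case 2: $D_2<\sqrt k\,V$.* Fix $i$, and draw $\tau_1,\dots,\tau_{h+1}$ independently from the normalized restriction of $z$ to $T_i$. Let $n_s=n(\tau_1,\dots,\tau_s)$, so that $1\le n_s\le k$. We claim that every outcome satisfies
$$\max_{2\le s\le h}\frac{n_{s+1}}{\sqrt{n_s}}\ge\frac12 .\tag{3.7}$$
Otherwise $4n_{s+1}<\sqrt{4n_s}$ for all these $s$. This would give $4\le4n_{h+1}<(4k)^{2^{1-h}}\le4$, a contradiction.

The ratio in (3.7) equals $K_s(\tau_{s+1},\tau_1,\dots,\tau_s)$. In the definition of $P_s$, keep only the accounts $u\in U_i$ and, for each such account, only the tuples in $T_i^{s+1}$. The sets $U_i$ are disjoint, so (ii) and (iii) give
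$$P_s\ge\sum_iW(U_i)\,(\delta/2)^{s+1}\;\mathbb E_i\Bigl[\frac{n_{s+1}}{\sqrt{n_s}}\Bigr],$$
where $\mathbb E_i$ refers to the draws from $T_i$. By (3.7) and (iv), $\sum_{s=2}^hP_s\ge(\delta/2)^{h+2}V$. Thus some $s\ge2$ has $P_s\ge\Lambda^{-o(1)}V$.

For this $s$, we have $D_s\le2^s\sqrt k\,V$ by (3.2). Every factor depending only on $s$ is at most $\exp(O(h\log h))$. Hence
$$\Gamma_s\ge\gamma V\bigl(\Lambda^{-o(1)}-\Lambda^{-3+o(1)}-\Lambda^{-1+o(1)}\bigr)=\Lambda^{-o(1)}\gamma V.\qquad\square$$

### 3.5. The complete algorithm

**Algorithm 2: $(1-1/e+\alpha(d))$-approximation algorithm**

1. Compute $z$ by Lemma 2.1 with $\eta=\varepsilon/14$.
2. If the light pairs have value at least $0.9V$, output the allocation of Lemma 3.3.
3. Otherwise, if $z$ is not critical, output the result of independent rounding.
4. Otherwise, compute the sets of Lemma 3.4, run Algorithm 1 for every $s\in[h]$, and output the best allocation found.

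**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every fixed $d\ge1$, Algorithm 2 runs in polynomial time on the $d$-knapsack MBA problem and on $d$-GAP. It outputs a feasible allocation with expected revenue at least $(1-1/e+\alpha(d))\,\mathrm{LP}$, where*
$$\alpha(d)\ge d^{-1/2}\exp\bigl(-C(\ln\ln3d)^2\bigr).$$

*Proof.* By Lemmas 3.1, 3.3, 3.6 and 3.7, the expected revenue is at least $(1-1/e+\varepsilon/7)V$ in every case. Since $V\ge(1-\varepsilon/14)\mathrm{LP}$, we can take $\alpha(d)=\varepsilon/14$. The stated bound follows from $k=k_0d$ and $\ln\Lambda=O((\ln\ln k)^2)$.

The set $\Omega$ has polynomial size, and $h$ depends only on $d$. Thus the sums in Algorithm 1 have polynomially many terms. Evaluating them to polynomially many bits changes the sampling probabilities by exponentially small amounts, which the slack in the estimates absorbs. □

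## 4. Hardness of $\bigl(1-1/e+O(\sqrt{(\log d)/d})\bigr)$-Approximation

Fix $d\ge2$. We first recall Feige's coverage construction. We include its proof because we need the alphabet size to be polynomial in $d$.

### 4.1. Key property of the coverage instance

A *label cover instance* consists of a biregular bipartite graph with sides $X$ and $Y$, and a map $\pi_{xy}:\mathbb Z_q\to\mathbb Z_q$ for each edge. A labeling $f$ of the vertices satisfies edge $xy$ if $\pi_{xy}(f(x))=f(y)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

We use the following standard consequence of the PCP theorem and parallel repetition [4, 13]. There is an absolute constant $C_0$ such that, for every $\eta\in(0,1/2)$ and some $q$ with $2\le q\le\eta^{-C_0}$, it is NP-hard to distinguish value $1$ from value at most $\eta$. We take $\eta=d^{-7}$, so that $\ln q=O(\ln d)$.

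Let $E$ be the set of tuples $(y,x_1,\dots,x_d,\phi)$, where $y\in Y$, each $x_t$ is a neighbor of $y$, and $\phi$ is a function from $\mathbb Z_q$ to $[d]$. For $x\in X$ and $a\in\mathbb Z_q$, let $E(x,a)$ consist of those tuples in which $y$ is adjacent to $x$ and
$$x_{\phi(\pi_{xy}(a))}=x.$$
The set $E$ has polynomial size. By biregularity, every $E(x,a)$ has size $g=|E|/|X|$. Define the concave function
$$\Psi(\ell)=1-(1-1/d)^{d\ell}+\frac{\ell+1}d ,$$
and note that $\Psi(1)\le1-1/e+3/d$.

**Lemma 4.1** (after Feige [4]). *If $f$ satisfies all edges, then the sets $E(x,f(x))$ cover $E$. If the value is at most $d^{-7}$, then any $\ell|X|$ of the sets $E(x,a)$ cover at most $\Psi(\ell)|E|$ elements.*

*Proof.* In the first case, a tuple is covered by the set of the vertex $x=x_{\phi(f(y))}$.

In the second case, let $A_x$ be the set of labels chosen at $x$, and consider a uniformly random tuple. Each $x_t$ is uniform on $X$. By Markov's inequality, some $A_{x_t}$ has more than $d^2$ labels with probability at most $\ell/d$.

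For $t\ne t'$, let $p$ be the probability that $A_{x_t}$ and $A_{x_{t'}}$ both have size at most $d^2$ and that their projections to $y$ intersect. Label each $x$ by a random member of $A_x$. Independently, label each $y$ by projecting a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. In expectation, this satisfies at least a $p/d^4$ fraction of the edges. Hence $p\le d^{-3}$.

Thus the $d$ projected lists are pairwise disjoint, except with probability at most $(\ell+1)/d$. When they are disjoint, a random $\phi$ leaves the tuple uncovered with probability at least $(1-1/d)^{\sum_t|A_{x_t}|}$. The exponent has mean $d\ell$, so Jensen's inequality completes the proof. □

### 4.2. Reduction to the knapsack MBA problem

The items are the triples $(x,a,p)\in X\times\mathbb Z_q\times[g]$, so there are $m=q|E|$ of them. The agents are the $dm$ triples $(\lambda,t,e)\in\mathbb Z_q\times[d]\times E$. We call $\lambda$ the *color* of the agent. Every budget is $1$.

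For each $(\lambda,t,x,a)$, independently choose a uniformly random bijection
$$\theta_{\lambda txa}:[g]\to E(x,a+\lambda).$$
Agent $(\lambda,t,\theta_{\lambda txa}(p))$ bids $1$ for item $(x,a,p)$, and all other bids are $0$. Thus each item has exactly one positive bidder for each pair $(\lambda,t)$. The two payment rules of Section 2.1 coincide on this instance.

To define the lengths, identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Every item has capacity $L=2(d+1)^q$ in each coordinate. Agent $(\lambda,t,e)$ has length $L-d(d+1)^\lambda$ in coordinate $t$, and length $(d+1)^\lambda$ in every other coordinate.

**Lemma 4.2.** *A set of agents fits an item if and only if its members have the same color and distinct indices $t$.*

*Proof.* Two agents with the same index $t$ each use more than $L/2$ in coordinate $t$. Next, consider agents with indices $t\ne t'$ and respective colors $\lambda<\lambda'$. In coordinate $t$ they use $L-d(d+1)^\lambda+(d+1)^{\lambda'}>L$. Conversely, $d$ agents of color $\lambda$ with distinct indices use $L-(d+1)^\lambda$ in every coordinate. □

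We may therefore identify an allocation with a coloring of the items, in which each item serves its $d$ positive bidders of the chosen color. The revenue is the number of agents served. Put
$$\omega=1-\frac1e+\frac3d+2\sqrt{\frac{\ln q}d}.$$

**Lemma 4.3.** *If the label cover instance has value $1$, then $\mathrm{OPT}=dm$. If it has value at most $d^{-7}$, then $\mathrm{OPT}\le\omega\,dm$ with probability at least $3/4$.*

*Proof.* Suppose that $f$ satisfies all edges. Give item $(x,a,p)$ the color $f(x)-a$. For each $\lambda$ and $t$, the items $(x,f(x)-\lambda,p)$ with $p\in[g]$ serve all agents $(\lambda,t,e)$ with $e\in E(x,f(x))$. By Lemma 4.1, every agent is served.

Now suppose that the value is at most $d^{-7}$, and fix a coloring before drawing the bijections. Let $m_\lambda$ be the number of items of color $\lambda$. Let $\nu_\lambda(x,a)$ be the fraction of indices $p$ for which $(x,a-\lambda,p)$ has color $\lambda$. Agent $(\lambda,t,e)$ is served with probability
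$$1-\prod_{(x,a):\,e\in E(x,a)}\bigl(1-\nu_\lambda(x,a)\bigr).$$
This is also the probability that $e$ is covered when each set $E(x,a)$ is chosen independently with probability $\nu_\lambda(x,a)$. That experiment chooses $|X|\,m_\lambda/|E|$ sets in expectation. By Lemma 4.1, the concavity of $\Psi$, and $\sum_\lambda m_\lambda=q|E|$, the expected revenue is at most
$$d|E|\sum_\lambda\Psi\bigl(m_\lambda/|E|\bigr)\le\Psi(1)\,dm .$$

The revenue depends only on the $dm$ values $\theta_{\lambda txa}(p)$ for which $\lambda$ is the color of $(x,a,p)$. Reveal these values one at a time. Two possible outcomes of a step can be coupled by interchanging them in the rest of the same bijection. Under this coupling, the set of agents served through that bijection changes by at most one replacement. Hence the Doob martingale has differences at most $1$.

By Azuma's inequality, the revenue exceeds its mean by $2\sqrt{(\ln q)/d}\cdot dm$ with probability at most $q^{-2m}$. A union bound over the $q^m$ colorings gives failure probability at most $q^{-m}\le1/4$. □

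**Theorem 4.1.** *There is an absolute constant $C$ such that the following statements hold for every fixed $d\ge2$, both for the $d$-knapsack MBA problem and for $d$-GAP.*

(a) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm has expected approximation ratio at least $1-1/e+C\sqrt{(\ln d)/d}$.*

(b) *The integrality gap of (2.1) is at most $1-1/e+C\sqrt{(\ln d)/d}$.*

*Both hold even when all budgets are $1$, all bids are $0$ or $1$, all capacities are equal, and lengths depend only on the agent.*

*Proof.* (a) Since $\ln q=O(\ln d)$, we can choose $C$ so that the stated ratio is at least $\omega+1/d$. Suppose that an algorithm attains this ratio. If $\mathrm{OPT}=dm$, it returns revenue greater than $\omega\,dm$ with probability at least $1/d$. If $\mathrm{OPT}\le\omega\,dm$, it never does. By Lemma 4.3, running it $O(d)$ times on the constructed instance decides the label cover problem with bounded error.

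(b) Let $q=2d^7$. On a complete bipartite graph with $v$ vertices on each side, choose the maps $\pi_{xy}$ to be independent uniformly random permutations. By Hoeffding's inequality, a fixed labeling satisfies more than a $2/q$ fraction of the edges with probability at most $\exp(-2v^2/q^2)$. There are $q^{2v}$ labelings. For large $v$, therefore, some such instance has value at most $d^{-7}$. Lemma 4.3 turns it into an allocation instance with $\mathrm{OPT}\le\omega\,dm$.

Because the maps are permutations, each tuple in $E$ lies in exactly $q$ sets $E(x,a)$. Indeed, each $b\in\mathbb Z_q$ determines one of them, through $x=x_{\phi(b)}$ and $a=\pi_{xy}^{-1}(b)$. Every agent thus has a positive bid for exactly $q$ items. Letting each item choose each color with weight $1/q$ gives a feasible solution of (2.1) with value $dm$. □

## 5. Conclusion

For every fixed number $d$ of capacity constraints per item, both the knapsack MBA problem and GAP admit a randomized polynomial approximation ratio strictly above $1-1/e$. The integrality gap of the configuration LP (2.1) is $1-1/e+d^{-1/2+o(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm improves the exponent $1/2$.

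Two questions remain. Our upper and lower bounds on the advantage differ by a factor $(\log d)^{O(\log\log d)}$, and we do not know whether $\sqrt{(\log d)/d}$ is its exact order. Also, for $d=1$ we separate the integrality gap from $1-1/e$ but do not determine it. In particular, it is open whether the ratio $3/4$ of the ordinary MBA problem can be attained under one knapsack constraint per item.
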